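# A Short Proof of the Characterisation of Elementary Iterated Revision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandler and Booth characterised natural, restrained and lexicographic revision as the only AGM revision operators that satisfy the Darwiche–Pearl postulates, two independence principles and a neutrality principle. We give a short, self-contained proof in their setting, where the language is finitely generated and every total preorder of worlds belongs to some belief state. One invariance lemma reduces the whole operator to a function on three values. One application of transitivity then shows that the operator is lexicographic unless it preserves all strict comparisons outside the minimal models of the input. Neutrality is never assumed in this derivation. We also give a brief proof of their characterisation of the iterated Levi Identity for these operators, under the contraction postulates of Chopra *et al*.

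## 1 Introduction

The standard postulates for iterated belief revision admit a great many operators. Three of these dominate the literature: natural [6], restrained [5] and lexicographic [14] revision.

Chandler & Booth [7, Theorem 1] explained what the three have in common. They are exactly the operators, there called 'elementary', that satisfy the Darwiche–Pearl postulates together with principles of independence and neutrality modelled on social choice theory. A later article by the same authors [8] gives a characterisation by independence alone, so the dispensability of neutrality is their discovery.

The argument of [7] treats one input at a time. It lists six candidate behaviours and eliminates three, after which the different inputs must still be reconciled. The present paper first shows that a single rule governs all inputs and all pairs of worlds. The rule can then be identified on one convenient configuration, without a list of candidates.

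Several ingredients are borrowed. The description of revision by a map from prior to posterior pairwise relations comes from [7]. Using ties to pass from one pair to another is the familiar way of deriving neutrality from independence and Pareto indifference [11]. Our final step is a version of the 'field expansion' step in proofs of Arrow's theorem [2], and proving neutrality first is also the plan of the third proof in [12]. No result of these works is assumed.

Section 2 fixes the framework. Section 3 states the characterisation and outlines its proof. Section 4 applies it to the Levi Identity. Section 5 compares our argument with the original, and Section 6 concludes. Complete proofs are in the appendix.

## 2 Preliminaries

Let $W$ be the set of valuations, or *worlds*, of a finitely generated propositional language. Thus $|W|$ is a power of $2$, and every subset of $W$ is the set $[\![A]\!]$ of models of some sentence $A$. Each belief state $\Psi$ carries a total preorder (TPO) $\preccurlyeq_\Psi$ on $W$, with lower worlds being more plausible. As in [7], every TPO is assumed to be carried by some state.

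We record comparisons numerically:

$$
\rho_\Psi(x,y)=\begin{cases}1&\text{if }x\prec_\Psi y\\ 0&\text{if }x\sim_\Psi y\\ -1&\text{if }y\prec_\Psi x\end{cases}
\qquad
\rho_A(x,y)=\begin{cases}1&\text{if }x\in[\![A]\!],\ y\in[\![\neg A]\!]\\ -1&\text{if }y\in[\![A]\!],\ x\in[\![\neg A]\!]\\ 0&\text{otherwise.}\end{cases}
$$

As we recall, notation of this kind is also used in [8]. We write $M(\Psi,A)$ for the set of $\preccurlyeq_\Psi$-minimal models of $A$.

### 2.1 Single-step change

A *revision operator* takes a state $\Psi$ and a consistent sentence $A$ to a state $\Psi*A$. Throughout, it is assumed to satisfy the AGM postulates [1], which we use in the following semantic form:

- **(AGM)** The lowest level of $\preccurlyeq_{\Psi*A}$ is $M(\Psi,A)$.

Operators that always return the same TPO are identified.

### 2.2 Iterated change

In our notation, the postulates of Darwiche & Pearl [10] read:

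- **(C1)** If $x,y\in[\![A]\!]$, then $\rho_{\Psi*A}(x,y)=\rho_\Psi(x,y)$.
- **(C2)** If $x,y\in[\![\neg A]\!]$, then $\rho_{\Psi*A}(x,y)=\rho_\Psi(x,y)$.
- **(C3)** If $\rho_A(x,y)=1$ and $\rho_\Psi(x,y)=1$, then $\rho_{\Psi*A}(x,y)=1$.
- **(C4)** If $\rho_A(x,y)=1$ and $\rho_\Psi(x,y)\ge0$, then $\rho_{\Psi*A}(x,y)\ge0$.

Each of the three classic operators makes $M(\Psi,A)$ the lowest level. They differ on the remaining worlds:

- *Natural* revision compares them by $\rho_\Psi$.
- *Restrained* revision compares them by $\rho_\Psi$, breaking ties by $\rho_A$.
- *Lexicographic* revision compares them by $\rho_A$, breaking ties by $\rho_\Psi$.

The lexicographic rule is usually applied to all of $W$. This gives the same TPO, since that rule already puts $M(\Psi,A)$ lowest.

## 3 Elementary revision operators

**Definition 1** ([7]). A revision operator is *elementary* iff it satisfies (C1)–(C4) and the following three principles:

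- **(IIAP)** If $x,y\notin M(\Psi,A)\cup M(\Theta,A)$ and $\rho_\Psi(x,y)=\rho_\Theta(x,y)$, then $\rho_{\Psi*A}(x,y)=\rho_{\Theta*A}(x,y)$.
- **(IIAI)** If $x,y\notin M(\Psi,A)\cup M(\Psi,B)$ and $\rho_A(x,y)=\rho_B(x,y)$, then $\rho_{\Psi*A}(x,y)=\rho_{\Psi*B}(x,y)$.
- **(Neut)** If a permutation $\pi$ of $W$ satisfies $\rho_\Theta(\pi x,\pi y)=\rho_\Psi(x,y)$ and $\rho_A(\pi x,\pi y)=\rho_A(x,y)$ for all $x,y$, then $\rho_{\Theta*A}(\pi x,\pi y)=\rho_{\Psi*A}(x,y)$ for all $x,y$.

The first two express independence of irrelevant alternatives, for the prior state and for the input respectively. The third says that the names of worlds do not matter.

Many posterior comparisons are settled without these principles. If $\rho_A(x,y)=0$, then (C1) or (C2) applies. If $x\in M(\Psi,A)$ and $y\in[\![\neg A]\!]$, then (AGM) gives $x\prec_{\Psi*A}y$. We give a name to the comparisons that remain.

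**Definition 2.** A *contest* is a tuple $(\Psi,A,x,y)$ with $x\in[\![A]\!]\setminus M(\Psi,A)$ and $y\in[\![\neg A]\!]$. Its *prior* is $\rho_\Psi(x,y)$ and its *outcome* is $\rho_{\Psi*A}(x,y)$.

A revision operator satisfying (C1) and (C2) is therefore determined by the outcomes of its contests. For the classic operators, these are as follows.

| | prior $-1$ | prior $0$ | prior $1$ |
|---|:-:|:-:|:-:|
| natural | $-1$ | $0$ | $1$ |
| restrained | $-1$ | $1$ | $1$ |
| lexicographic | $1$ | $1$ | $1$ |

*Table 1. Outcomes of contests.*

The characterisation can now be stated:

**Theorem 1** (Chandler & Booth). *In the setting of Section 2, a revision operator is elementary iff it is natural, restrained or lexicographic revision. The left-to-right direction does not require* (Neut).

The proof has two steps. First, the outcome of a contest depends only on its prior. Independence removes the dependence on the state and the input. The dependence on $x$ and $y$ disappears because (C1) and (C2) preserve ties, so either world can be replaced by a tied copy.

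Second, we ask whether a contest with prior $-1$ has outcome $-1$. If it does, then (C3) and (C4) leave only the first two rows of Table 1. If it does not, take a model $x$ of the input and two countermodels $y,z$, with $y$ initially below both $x$ and $z$. After revision we have $x\preccurlyeq y\prec z$, however $x$ and $z$ were related before. This is the third row.

## 4 Extending the Levi Identity

Table 1 also gives quick access to the results of [7] on the New Levi Identity of Nayak *et al* [13]. Let $\div$ be a contraction operator. We take the identity in the form used in [7]:

- **(NLI)** $\preccurlyeq_{\Psi*A}\;=\;\preccurlyeq_{(\Psi\div\neg A)*A}$.

Write $\Psi\sqsubseteq_A\Theta$ if both of the following hold:

- $\rho_\Psi(x,y)=\rho_\Theta(x,y)$ whenever $\rho_A(x,y)=0$;
- $\rho_\Psi(x,y)\le\rho_\Theta(x,y)$ whenever $\rho_A(x,y)=1$.

Then (C1)–(C4) say that $\Psi\sqsubseteq_A\Psi*A$. The four contraction postulates of Chopra *et al* [9] say that $\Psi\sqsubseteq_A\Psi\div\neg A$. The four 'mild revision' postulates $(\mathrm{C1}^{\div/*})$–$(\mathrm{C4}^{\div/*})$ of [7] say:

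- **(Mild)** $\Psi\div\neg A\sqsubseteq_A\Psi*A$.

Finally, the principles (SPU) and (WPU) of [3] require that a strict, respectively weak, comparison shared by $\Psi$ and $\Psi*A$ also hold in $\Psi\div\neg A$. Together they say:

- **(PU)** $\rho_{\Psi\div\neg A}(x,y)\ge\min\{\rho_\Psi(x,y),\rho_{\Psi*A}(x,y)\}$ for all $x,y$.

The next result combines Theorem 2 and Corollary 1 of [7].

**Theorem 2** (Chandler & Booth). *In the setting of Section 2, let $*$ be elementary and let $\div$ satisfy the postulates of Chopra et al. Then* (NLI), (Mild) *and* (PU) *are equivalent.*

The reason is that each row of Table 1 is a closure operator on the chain $-1<0<1$.

## 5 In what sense is the proof simpler?

To show that the classic operators are elementary, [7] checks (IIAP) by cases. It obtains (IIAI) by proving an equivalence with two further postulates and then adapting a proof from [4] to a wider family of operators. Here both principles are read directly from the definitions.

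For the converse, the six state diagrams and the counterexamples of [7] give way to the single inference $x\preccurlyeq y\prec z$, which subsumes those counterexamples. For Theorem 2, a second set of diagrams and the accompanying case analysis give way to one chain of inequalities.

The shorter proof also covers two points that [7] passes over. Its counterexamples need two countermodels of the input, and some inputs have only one. In addition, it asserts without proof that the same operator is used for all inputs. Our invariance lemma handles both points. Some argument is needed here, because the conclusion depends on the number of worlds:

**Proposition 1.** *Suppose that $W$ is replaced by a set of three worlds, with every subset definable and every TPO carried by a state. Then some elementary operator is neither natural, restrained nor lexicographic revision.*

This comparison is with the proofs in [7]. We have been able to consult only the abstract of [8], so we cannot make a step-by-step comparison with that article, and our invariance lemma may overlap with its argument.

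## 6 Conclusions and further work

The characterisation of elementary revision rests on two facts: preserved ties force all contests to follow one rule, and transitivity leaves only three such rules. The auxiliary states used to establish these facts can all be chosen with at most four levels, so the proof needs only a small part of the assumption that every TPO is available.

It would be interesting to know exactly which restricted domains of TPOs support the theorem. We have also not examined whether the same method shortens the treatment of elementary contraction in [8].

## Appendix

**Theorem 1.** *In the setting of Section 2, a revision operator is elementary iff it is natural, restrained or lexicographic revision. The left-to-right direction does not require* (Neut).

**Proof:** *Right to left.* Each of the three operators preserves the order within $[\![A]\!]$, whose lowest level is already $M(\Psi,A)$, and within $[\![\neg A]\!]$. This gives (C1) and (C2). Postulates (C3) and (C4) follow from (AGM) and the fact that no outcome in Table 1 is smaller than its prior.

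For $x,y\notin M(\Psi,A)$, the value $\rho_{\Psi*A}(x,y)$ is by definition a fixed function of $\rho_\Psi(x,y)$ and $\rho_A(x,y)$. This gives (IIAP) and (IIAI). It also gives (Neut), since a permutation of the kind considered there maps $[\![A]\!]$ onto itself, and hence $M(\Psi,A)$ onto $M(\Theta,A)$.

*Left to right.* As noted after Definition 2, it suffices to show that the outcomes of all contests follow one row of Table 1. A contest requires three distinct worlds: $x$, $y$ and a model of the input strictly below $x$. So there is nothing to prove if $|W|\le2$. Since $|W|$ is a power of $2$, we may assume that $|W|\ge4$.

A *test* on distinct worlds $x,y,z$ consists of a state that puts all other worlds strictly below these three, and an input that is true at all those other worlds. Since there is at least one other world, none of $x,y,z$ is a minimal model of the input. We are free to choose the order among $x,y,z$ and the truth value of the input at each of them.

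**Lemma 1.** *Contests with the same prior have the same outcome.*

Fix a prior $t$.

**(a) The same pair.** Let $(\Psi,A,x,y)$ and $(\Psi',B,x,y)$ be contests with prior $t$. Choose $\Theta$ with $\rho_\Theta(x,y)=t$ and all other worlds strictly below $x$ and $y$. Both $A$ and $B$ have a model outside $\{x,y\}$, so $x,y\notin M(\Theta,A)\cup M(\Theta,B)$. Applying (IIAP), (IIAI) and (IIAP) in turn,

$$\rho_{\Psi*A}(x,y)=\rho_{\Theta*A}(x,y)=\rho_{\Theta*B}(x,y)=\rho_{\Psi'*B}(x,y).$$

Call this common outcome $f(x,y)$. It is defined for all $x\ne y$, since tests supply the required contests.

**(b) Different pairs.** Take a test on $x,y,z$ in which $(x,y)$ forms a contest with prior $t$. Make $z$ a copy of $x$: it is tied with $x$ and gives the input the same truth value. By (C1) the tie survives revision, so $f(z,y)=f(x,y)$. If we instead make $z$ a copy of $y$, then (C2) gives $f(x,z)=f(x,y)$. Thus changing one argument does not change $f$. Given any $x\ne y$ and $x'\ne y'$, pick $z\notin\{x,x'\}$. Then

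$$f(x,y)=f(x,z)=f(x',z)=f(x',y').$$

This proves Lemma 1.

Now write $g(t)$ for the outcome of contests with prior $t$. There are two cases.

**(1) $g(-1)=-1$.** By (C3), $g(1)=1$, and by (C4), $g(0)\in\{0,1\}$. So $*$ is natural or restrained revision.

**(2) $g(-1)\ge0$.** Given any $t$, take a test $(\Psi,A)$ on $x,y,z$ in which $A$ is true at $x$ and false at $y$ and $z$, and

$$y\prec_\Psi x,\qquad y\prec_\Psi z,\qquad \rho_\Psi(x,z)=t.$$

Then $x\preccurlyeq_{\Psi*A}y$ because $g(-1)\ge0$, and $y\prec_{\Psi*A}z$ by (C2). Hence $x\prec_{\Psi*A}z$, that is, $g(t)=1$. So $*$ is lexicographic revision. ∎

**Theorem 2.** *In the setting of Section 2, let $*$ be elementary and let $\div$ satisfy the postulates of Chopra et al. Then* (NLI), (Mild) *and* (PU) *are equivalent.*

**Proof:** Fix $\Psi$ and $A$, and put $\Theta=\Psi\div\neg A$. The states $\Psi$, $\Theta$, $\Psi*A$ and $\Theta*A$ agree within $[\![A]\!]$ and within $[\![\neg A]\!]$. So all three conditions hold on such pairs, and $M(\Theta,A)=M(\Psi,A)$.

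It remains to consider $x\in[\![A]\!]$ and $y\in[\![\neg A]\!]$. Put

$$p=\rho_\Psi(x,y),\qquad c=\rho_\Theta(x,y),\qquad r=\rho_{\Psi*A}(x,y).$$

By hypothesis, $p\le c$ and $p\le r$. We show that each condition, on this pair, is equivalent to $c\le r$.

**(a) Regarding (Mild).** This is its definition.

**(b) Regarding (PU).** Applied to $(x,y)$ and to $(y,x)$, it says that $\min\{p,r\}\le c\le\max\{p,r\}$. This reduces to $c\le r$.

**(c) Regarding (NLI).** If $x\in M(\Psi,A)$, let $g$ be constantly $1$. Otherwise, let $g$ be the row of Table 1 given by Theorem 1. Then $r=g(p)$, and (NLI) says that $g(c)=g(p)$. In every case $g$ is nondecreasing, $t\le g(t)$ and $g(g(t))=g(t)$. So if $g(c)=g(p)$, then $c\le g(c)=r$. Conversely, if $c\le r$, then

$$g(p)\le g(c)\le g(g(p))=g(p).\qquad∎$$

**Proposition 1.** *Suppose that $W$ is replaced by a set of three worlds, with every subset definable and every TPO carried by a state. Then some elementary operator is neither natural, restrained nor lexicographic revision.*

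**Proof:** Fix $w\in W$. Revise lexicographically when $[\![A]\!]=W\setminus\{w\}$, and naturally otherwise. Every postulate except (IIAI) concerns one input at a time. Each therefore holds by the right-to-left argument for Theorem 1, which does not depend on $|W|$.

For (IIAI), pairs with $\rho_A(x,y)=\rho_B(x,y)=0$ are covered by (C1) and (C2). Otherwise, after exchanging $x$ and $y$ if necessary, both $(\Psi,A,x,y)$ and $(\Psi,B,x,y)$ are contests. With only three worlds, this forces $[\![A]\!]=[\![B]\!]=W\setminus\{y\}$, so the two revisions coincide.

Finally, enumerate $W$ in any way as $a,y,x$, and take $a\prec_\Psi y\prec_\Psi x$ and $[\![A]\!]=\{a,x\}$. The contest $(\Psi,A,x,y)$ has prior $-1$. Its outcome is $1$ if $y=w$ and $-1$ otherwise, so the operator follows no single row of Table 1. ∎
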